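# A Cubic Law for Node Corruptions at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, d'Orsi, Hua and Steurer proved that when $\epsilon^2d=1+\delta$, the two communities of a stochastic block model can be weakly recovered after an adversary rewires a $\mu_\delta$ fraction of the nodes, with $\mu_\delta>0$ independent of the degree $d$. They also showed that $\mu_\delta\le\delta$. We prove that the largest fraction tolerable at every constant degree is $\Theta(\delta^3)$, and that it is attained in polynomial time.

More generally, let $\gamma=1-1/d$. Corrupting a $3\gamma\delta^2$ fraction of the nodes makes weak recovery impossible, while a semidefinite program tolerates a fraction of order $\gamma\delta^2(\delta/\gamma)^{\eta}$ for every $\eta>0$. The attack turns the block model into an exact Erdős–Rényi graph and then uses noise sensitivity to erase the labels.

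## 1 Introduction

We ask how many corrupted nodes community detection can withstand just above its threshold.

**Definition 1.1 (Stochastic block model).** Fix constants $d>1$ and $\epsilon\in(0,1)$. Draw $x\in\{\pm1\}^n$ uniformly. The graph $G^0$ contains each pair $ij$ independently with probability $(1+\epsilon x_ix_j)d/n$.

**Definition 1.2 (Node corruption).** An adversary sees $(G^0,x)$, chooses a set $S$ of at most $\mu n$ vertices, and rewrites the pairs that meet $S$. We observe the resulting graph $G$.

**Definition 1.3 (Weak recovery).** An estimator $\hat x(G)\in\{\pm1\}^n$, which may depend on $d$ and $\epsilon$, achieves weak recovery if $\mathbb E\langle\hat x,x\rangle^2\ge\Omega(n^2)$ against every adversary.

Exactly balanced labels give the same problem, since $o(n)$ relabelled vertices can be added to $S$. Throughout, we write
$$\lambda=\epsilon^2d=1+\delta,\qquad 0<\delta<1,\qquad \gamma=1-1/d .$$
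Since $d>\lambda$, we have $\gamma\ge\delta/2$. The Kesten–Stigum (KS) threshold is $\delta=0$.

The main theorem of [DdHS23] gives weak recovery for $\mu\le\mu_\delta$. Its distinctive feature is that $\mu_\delta$ depends on neither $d$ nor $\epsilon$. The size of $\mu_\delta$ is left undetermined. At bounded degree, the proof inherits from [DdNS22] a tolerance exponentially small in $1/\delta$. The lower bound deletes random vertices and excludes only $\mu\ge\delta$.

### 1.1 Results

**Theorem 1.4 (Cubic law).** *There is an absolute constant $c>0$ such that, for every $\delta\in(0,1)$:*

1. *For $d=1/(1-\delta)$ and $\epsilon^2=1-\delta^2$, weak recovery is impossible when $\mu\ge3\delta^3$.*
2. *For all $d,\epsilon$ with $\epsilon^2d=1+\delta$, a polynomial-time algorithm achieves weak recovery when $\mu\le c\delta^3$.*

The theorem follows from two bounds that hold at every degree. Part 1 is the case $\gamma=\delta$ of the first, and part 2 is the case $\eta=1$ of the second.

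**Theorem 1.5 (Proved in Section 5).** *If $\mu\ge3\gamma\delta^2$, there is an adversary against which every estimator has $\mathbb E\langle\hat x,x\rangle^2=o(n^2)$.*

**Theorem 1.6 (Proved in Section 6 and Appendix C).** *For every $\eta\in(0,1]$ there is $c_\eta>0$, depending only on $\eta$, such that a polynomial-time algorithm achieves weak recovery whenever $\mu\le c_\eta\,\gamma\delta^2(\delta/\gamma)^\eta$.*

The bounds match up to a constant when $\gamma=O(\delta)$, and up to a factor $(\gamma/\delta)^{o(1)}$ in general. The exponent of the running time is an absolute constant. The degree may be any constant, but we do not treat degrees growing with $n$.

## 2 Related previous work

**Robust algorithms.** Robustness to edge corruptions near the KS threshold was obtained in [MS16] for large degree and in [DdNS22, MRW24] for constant degree. The attainable accuracy is studied in [HHM+26]. Node corruptions were treated in [LM22] far above the threshold and in [DdHS23] down to it. To our knowledge, none of these works determines how the tolerable fraction scales with $\delta$.

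**Lower bounds.** Monotone adversaries strictly move the threshold [MPW16]. That argument, like the one in [DdHS23], makes reconstruction on the local tree impossible. Our attack is global and does not rely on making the tree subcritical. For $\gamma=O(\delta)$, the order $\delta^3$ in Theorem 1.4(1) can also be read off from the structure of a barely supercritical giant component [DKLP11]. The substance of the cubic law is that no degree and no adversary does worse.

**The Bethe Hessian.** Our algorithms use the matrix of [SKZ14], which was applied to robust recovery in [MRW24]. Its negative eigenvalues were counted for $d\ge2$ in [SZ25]. Its analysis down to $d>1$, using vectors built locally from the labels, is due to [DM26]. Lemma 6.1 is a version with explicit dependence on $\gamma$ and $\delta$.

## 3 Techniques

**Where the exponents come from.** For $d$ near 1, the 2-core consists of about $\gamma^3n$ branch vertices joined by paths of length about $1/\gamma$. Contracting the paths gives an instance at distance about $\delta/\gamma$ from its threshold. The breakdown fraction is roughly the square of this distance, which gives $\gamma^3(\delta/\gamma)^2n$ nodes.

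**Erasing the communities.** We expose the vertices in random order and couple each new row with an Erdős–Rényi row, as in Marton's sequential coupling [Mar86]. Only the last $\delta n$ vertices arrive above the threshold. The label of the new vertex is averaged out, so each of their rows needs changing with probability only $O(\gamma\delta)$.

The resulting Erdős–Rényi graph may still be correlated with $x$. We show that the low Fourier levels of this correlation vanish, so a little noise destroys it. This step adapts the spectral approach to disorder chaos of [Cha09].

**Degrees near one.** A corrupted hub can pull the whole graph into the 2-core. We undo this by deleting vertices at random according to their core degree, in the manner of the feedback vertex set algorithm of [BBG00]. We then compare the pruned core with the true one through a cutoff that varies over distance $1/\gamma$, using the IMS localization formula from Schrödinger operator theory. A sharp cutoff would lose a factor $\gamma$.

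**Comparison with [DdHS23].** At large degree, a spectral norm bound limits the relative cost of removing $\mu n$ coordinates only to $O(\sqrt\mu)$, which would lead to $\delta^4$. (Lemma 3.2 of [DdHS23] states $O(\mu)$, but its proof treats $X_S-X_{S'}$ as positive semidefinite. The weaker bound suffices for their theorem.) We avoid the square root by adding one convex constraint.

## 4 Preliminaries and notations

**Notation.** The symbols $O(\cdot)$ and $\asymp$ hide absolute constants, and $C_r$ denotes a constant depending only on $r$. The symbols $o(\cdot)$ and $\Omega(\cdot)$, and "w.h.p.", refer to $n\to\infty$ with everything else fixed. Vectors are multiplied entrywise. We write $Q(f)=f^\top Qf$, and $f_W$, $M_W$ for restrictions to $W$ and $W\times W$.

Let $\beta(c)$ be the largest root of $\beta=1-e^{-c\beta}$, the survival probability of a Poisson($c$) branching process. Put $b=d\beta(d)$. From $1+z/2\le z/(1-e^{-z})\le1+z$ we get
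$$(c-1)_+\le c\beta(c)\le2(c-1)_+.\tag{4.1}$$

**Local functions.** A *local function* depends on the marked ball of a fixed radius around a vertex, and is bounded by a polynomial in the size of that ball. We use the standard law of large numbers: vertex averages of local functions converge in probability to their expectations on the limiting tree. This also holds with independent vertex marks and with an independent Erdős–Rényi graph superimposed. A local function that is odd under flipping all labels therefore has average $o(1)$.

For $G^0$, the limit is the Poisson($d$) tree, with labels broadcast along edges with correlation $\epsilon$. The 2-core has $(\mathbb P[\mathrm{Poi}(b)\ge2]+o(1))n$ vertices and is determined locally up to a vanishing fraction of vertices [Rio08]. In its limiting tree, the root degree is $\mathrm{Poi}(b)$ conditioned to be at least 2. Every other vertex has $\xi$ children, where $\xi$ is $\mathrm{Poi}(b)$ conditioned to be at least 1, and $\mathbb E\xi=d$.

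**Cited results.**

**Theorem 4.1 (Boundary irrelevance [YP22]).** *In the broadcast process on a Poisson tree, reveal each label independently with probability $\zeta>0$. Let $m^R$ be the posterior mean of the root label given the tree and the revealed labels to depth $R$. Let $\tilde m^R$ be the posterior mean when all labels at depth $R$ are also given. Then $\mathbb E|m^R-\tilde m^R|\to0$ as $R\to\infty$.*

**Theorem 4.2 ([BLM18]).** *W.h.p. all but two eigenvalues of the non-backtracking matrix of $G^0$, counted with multiplicity, have modulus at most $\sqrt d+o(1)$.*

**Theorem 4.3 ([FO05, CRV15]).** *Let $A$ be the adjacency matrix of a graph with independent edges of probability at most $a/n$, where $a$ is sufficiently large. W.h.p. the restriction of $A-\mathbb EA$ to the vertices of degree at most $20a$ has norm $O(\sqrt a)$.*

## 5 Lower bound on the corruption fraction

Let $p=d/n$, and let $\zeta>0$ be a small constant.

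> **Algorithm 5.1 (The adversary).**
>
> 1. Draw an independent graph $F\sim G(n,p)$. Give each vertex $i$ an arrival time $u_i$ and a coin $c_i$, both uniform in $[0,1]$. Give it also a *hint*, equal to $x_i$ with probability $\zeta$ and to 0 otherwise.
> 2. Let $\rho_i$ and $\rho_i'$ be the sets of earlier neighbours of $i$ in $G^0$ and $F$. Let $\mathcal F_i$ be generated by all arrival times, together with $G^0$, $F$, the hints and the coins on the vertices earlier than $i$. Given $\mathcal F_i$, write $\pi$ for the law of $\rho_i'$ and $L_i\pi$ for the law of $\rho_i$.
> 3. Vertex $i$ *switches* if $c_i>L_i(\rho_i')/L_i(\rho_i)$. Form $G^1$ by giving $i$ the earlier neighbours $\rho_i'$ if it switches, and $\rho_i$ otherwise.
> 4. Obtain $G$ from $G^1$ by resampling each pair from Bernoulli($p$), independently with probability $\zeta$.

### 5.1 Proof of correctness

Lemma 5.2 identifies the law of $G^1$. Lemma 5.3 shows that switching is nearly a local rule, and Lemma 5.4 bounds its cost. Lemma 5.5 shows that step 4 erases the labels.

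**Lemma 5.2.** *We have $G^1\sim G(n,p)$. Given $\mathcal F_i$, vertex $i$ switches with probability at most $\mathbb E_\pi|L_i-1|$.*

*Proof.* Given $\mathcal F_i$, a switch from $\rho$ to $\rho'$ has probability $\pi(\rho)\pi(\rho')(L_i(\rho)-L_i(\rho'))_+$. Summing gives the second claim. The new row equals $\rho$ with probability
$$\pi(\rho)\Big(L_i(\rho)-\mathbb E_{\rho'\sim\pi}\big[L_i(\rho)-L_i(\rho')\big]\Big)=\pi(\rho).$$
The earlier rows of $G^1$ are $\mathcal F_i$-measurable, so the first claim follows. ∎

For $j$ earlier than $i$, let $m_j^R$ be the tree posterior of Theorem 4.1, computed from the hints in the part of $G^0$ earlier than $i$. Set it to 0 if the ball is not a tree. Define
$$\ell_i(\rho)=\tfrac12\prod_{j\in\rho}(1+\epsilon m_j^R)+\tfrac12\prod_{j\in\rho}(1-\epsilon m_j^R).$$
The *local rule* is step 3 with $\ell_i$ in place of $L_i$. It is a local function on $G^0\cup F$, and is unchanged when all hints are negated.

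**Lemma 5.3.** *As $n\to\infty$ and then $R\to\infty$, both $\mathbb E|L_i(\rho_i')-\ell_i(\rho_i')|$ and the probability that the two rules disagree at $i$ tend to 0.*

*Proof.* Averaging over $x_i$ gives
$$L_i(\rho)=\frac12\sum_{\sigma=\pm1}\mathbb E\Big[\prod_{j\in\rho}(1+\sigma\epsilon x_j)\prod_{j\notin\rho}\frac{1-(1+\sigma\epsilon x_j)p}{1-p}\ \Big|\ \mathcal F_i\Big],$$
where $j$ ranges over earlier vertices. The second product is bounded. It is $1+o(1)$ w.h.p., because the earlier labels sum to $o(n)$.

Take $\rho=\rho_i'$, which is a uniformly random set given its size. W.h.p. the radius-$R$ balls around its elements are disjoint trees. Reveal all earlier labels outside the interiors of these balls. Non-edges then change the posterior inside the balls by a factor $1+o(1)$, again because the labels sum to $o(n)$. So the posterior of $x_\rho$ is asymptotically the product measure with means $\tilde m_j^R$.

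By Theorem 4.1, this is close to the product measure with means $m_j^R$, which does not depend on the extra labels. Average the extra labels out. Both $L_i(\rho)$ and $\ell_i(\rho)$ are at most a constant times $2^{|\rho|}$, so dominated convergence gives the first claim.

The same bound on the density $L_i$ transfers the convergence to $\rho=\rho_i$. The second claim follows because $\ell_i(\rho)\ge(1-\epsilon)^{|\rho|}$ and $c_i$ is uniform. ∎

**Lemma 5.4.** *For sufficiently small $\zeta$, w.h.p. at most $2.5\gamma\delta^2n$ vertices switch.*

*Proof.* By Lemma 5.3 and the law of large numbers, the fraction that switches concentrates around its mean. By Lemma 5.2, the mean is at most $\int_0^1\mathbb E|\ell^{(u)}-1|\,du+o(1)$. Here $\ell^{(u)}$ is given by the formula for $\ell_i$, applied to $\mathrm{Poi}(du)$ independent copies of $m=\lim_R m^R$ on the Poisson($du$) tree. The law of $m$ is symmetric. With $q=\mathbb Em^2$, expanding the products gives
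$$\mathbb E\ell^{(u)}=1,\qquad \mathbb E(\ell^{(u)})^2=\cosh(\lambda uq).$$

We bound $q$ by information percolation (cf. [PW18]). Suppose two conditionally independent symmetric observations of a uniform sign have posterior means $a$ and $a'$. Their joint posterior mean $m$ satisfies
$$\mathbb E(1-m^2)=\mathbb E_\otimes\frac{(1-a^2)(1-a'^2)}{1+aa'}\ge\mathbb E(1-a^2)\,\mathbb E(1-a'^2).$$
Here $\mathbb E_\otimes$ takes $a$ and $a'$ independent, and we used $1/(1+z)\ge1-z$. Applying this to the children of the root gives $1-q\ge(1-\zeta)e^{-\lambda uq}$. Hence, by (4.1),
$$\limsup_{\zeta\to0}\lambda uq\le2(\lambda u-1)_+\le2.$$

Next, $m=0$ unless its tree contains a nonzero hint. As $\zeta\to0$, this event has probability tending to $\beta(du)\le\beta(d)$. Also $\ell^{(u)}=1$ unless at least two of its arguments are nonzero. Thus
$$\limsup_{\zeta\to0}\mathbb P[\ell^{(u)}\ne1]^{1/2}\le\min(1,b/\sqrt2)\le(1+\sqrt2)\gamma .$$
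Apply Cauchy–Schwarz and the bound $\cosh z-1\le z^2$ on $[0,2]$. The limit superior of the integral is at most
$$(1+\sqrt2)\gamma\int_0^12(\lambda u-1)_+\,du\le(1+\sqrt2)\gamma\delta^2.\qquad∎$$

**Lemma 5.5.** *Suppose the law of $(x,G^1)$ is permutation invariant and $G^1\sim G(n,p)$. Suppose also that, for every local function $\phi$ of $G^1$ with independent vertex colours,*
$$\frac1n\sum_ix_i\phi_i\to0\quad\text{in probability.}\tag{5.1}$$
*Then after step 4, $\mathbb E[x_1x_2\mid G]\to0$ in $L^2$.*

*Proof.* Let $A$ be the adjacency matrix of $G^1$. Expand $\psi=\mathbb E[x_1x_2\mid G^1]$ in the orthonormal basis $\Phi_\alpha=\prod_{e\in\alpha}(A_e-p)/\sqrt{p(1-p)}$, indexed by edge sets $\alpha$. Resampling is reversible for $G(n,p)$, so
$$\mathbb E\big(\mathbb E[x_1x_2\mid G]\big)^2=\sum_\alpha(1-\zeta)^{2|\alpha|}\hat\psi(\alpha)^2,\qquad\sum_\alpha\hat\psi(\alpha)^2\le1.$$
View $\alpha$ as a graph with roots $1,2$ and $v$ other non-isolated vertices. It has at most $n^v$ copies with these roots, and there are finitely many shapes of each size. So it suffices to prove $n^{v/2}\hat\psi(\alpha)\to0$ for each fixed $\alpha$.

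Colour $[n]$ independently and uniformly by the $v+2$ vertices of $\alpha$. Let $\alpha_1$ be the component of root 1, and let $\alpha_2$ be the rest. If $\alpha_k$ has $r_k$ roots and $v_k$ other vertices, set
$$Z_k=n^{-r_k-v_k/2}\sum_{\varphi}\Phi_{\varphi(\alpha_k)}\prod_{\text{roots }a\text{ of }\alpha_k}x_{\varphi(a)},$$
summing over colour-respecting maps $\varphi$ of $\alpha_k$ into $[n]$. By permutation invariance,
$$\mathbb EZ_1Z_2=\big((v+2)^{-(v+2)}+o(1)\big)\,n^{v/2}\hat\psi(\alpha).$$

Bound $|Z_k|$ by taking absolute values after summing over the non-root vertices. Given the colours, these two bounds depend on disjoint sets of pairs of $G^1$, so they are independent. Each has second moment at most 1, by orthonormality. Thus $Z_2$ and $Z_1Z_2$ are bounded in $L^2$, and it remains to show that $Z_1\to0$ in probability.

If $\alpha_1$ has more than $v_1$ edges, then $\mathbb E|Z_1|\le n^{v_1/2}(2\sqrt p)^{|\alpha_1|}\to0$.

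Otherwise $\alpha_1$ is a tree that avoids root 2. Then $Z_1$ is a bounded multiple of $\frac1n\sum_{i\text{ of colour }1}x_iY_1(i)$, where
$$Y_a(i)=\prod_{a'\text{ child of }a}\ \sum_{j\text{ of colour }a'}(A_{ij}-p)Y_{a'}(j).$$
So $Y_1(i)$ is a fixed polynomial in the global quantities $p\sum_jY_{a'}(j)$, with coefficients that are local functions of $i$. The global quantities are bounded in $L^2$, by orthonormality. Applying (5.1) to each coefficient finishes the proof. ∎

*Proof of Theorem 1.5.* We first check (5.1). If $G^1$ is built with the local rule, then $x_i\phi_i$ is a local function on $G^0\cup F$ that is odd under negating all labels and hints. Its average is therefore $o(1)$.

By Lemma 5.3, the true rule differs from the local rule on an expected fraction of vertices that vanishes as $R\to\infty$. Balls in $G^0\cup F$ have bounded moments, so the expected effect on the average vanishes too. This proves (5.1).

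Lemma 5.5 now gives, for every estimator,
$$\mathbb E\langle\hat x,x\rangle^2\le n+n^2\,\mathbb E\big|\mathbb E[x_1x_2\mid G]\big|=o(n^2).$$
W.h.p. step 4 changes at most $2\zeta dn$ pairs. Let $S$ consist of one endpoint of each such pair and all switching vertices. By Lemma 5.4, $|S|\le3\gamma\delta^2n$ w.h.p. when $\zeta$ is small. On the exceptional event the adversary does nothing, which changes the expectation by $o(n^2)$. ∎

## 6 Recovery for degree below two

The following parameters are shared with Appendix C. Put
$$t=\lambda^{-1/4}d^{-1/2},\qquad\tau=t\epsilon d-1=\lambda^{1/4}-1,\qquad\tau_1=td-1 .$$
Then $\tau\asymp1-dt^2\asymp\delta$, $\gamma\le1-t^2\le2\gamma$, and $0<\tau<\tau_1<d-1$. For a graph $\Lambda$ with adjacency matrix $A$ and degree matrix $D$, the normalized Bethe Hessian is
$$Q_\Lambda=I+\frac{t^2D-tA}{1-t^2}.$$
Let $\kappa(\Lambda)_i$ be the degree of $i$ in the 2-core of $\Lambda$ minus 2, and let it be 0 off the core. We use a reference graph $\Gamma$ with weights $\omega$ of total mass $N+o(n)$.

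- For $d\ge2$, take $\Gamma=G^0$, $\omega=\mathbf 1$ and $N=n$.
- For $d<2$, let $\Gamma$ be the 2-core of $G^0$. Put $\kappa=\kappa(\Gamma)$, $\omega=\kappa/(d-1)$ and $N=n\,\mathbb E(\mathrm{Poi}(b)-2)_+/(d-1)$.

In both cases $N\asymp\gamma^2n$. For a large constant $C_0=C_0(\eta)$, set
$$B=\sqrt{2\gamma/\delta}\ge1,\quad h=C_0B^{\eta/3},\quad K=hB,\quad\mu=\gamma\delta^2h^{-6},\quad s=\mu n .$$
This $\mu$ has the form required by Theorem 1.6, and
$$K^2s=O(h^{-4}\tau N),\qquad s=O(h^{-6}\gamma N).\tag{6.1}$$
Moreover $s\ge h^{-6-12/\eta}\gamma^3n$. Fixing $r\ge7+12/\eta$ and then taking $C_0$ large gives
$$C_rh^{-r}\gamma^3n\le s.\tag{6.2}$$

**Lemma 6.1 (Proof deferred to Appendix D).** *There is a local function $g$ on $\Gamma$, odd in the labels, such that w.h.p.:*

*(a)* $Q_\Gamma+\frac{\tau_1}N\omega\omega^\top+\frac\tau N(\omega x)(\omega x)^\top\succeq-\mu I$.

*(b)* $\|Q_\Gamma g+\tau\omega x\|^2\le s$ *and* $Q_\Gamma(g)\le-0.9\tau N$.

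*(c)* $\sum_i\omega_i|g_i|^r\le C_rB^rN$ *for each fixed $r$. Hence, by (6.2),* $\gamma\sum_{|g_i|>K}\omega_ig_i^2\le K^2s$.

For the rest of this section $d<2$, so $b\asymp d-1\asymp\gamma$.

> **Algorithm 6.2 (Degree below two).** *Input:* the corrupted graph $G$.
>
> 1. Start with $U=\emptyset$. Maintain the 2-core $\Gamma'$ of $G-U$, the vector $\kappa'=\kappa(\Gamma')$, and $\Psi=\sum_i(\kappa_i'-h)_+$. While $\Psi>6hs$, add to $U$ one vertex, choosing $i$ with probability $(\kappa_i'-h)_+/\Psi$.
> 2. Let $\omega'=\kappa'/(d-1)$. Minimize $\langle Q_{\Gamma'}+\frac{2\tau_1}N\omega'\omega'^\top,X\rangle$ over $X\succeq0$ with all $X_{ii}\le K^2$.
> 3. Draw $f\sim N(0,X)$ and extend it by zeros. Round $\min(\kappa',h)f/(hK)$ using Lemma B.1.

### 6.1 Proof of correctness

Lemma 6.3 bounds the neighbourhoods of small sets. Lemma 6.4 analyses the pruning. Lemma 6.5 transfers vectors between $\Gamma$ and $\Gamma'$. Let $R=\lceil1/\gamma\rceil$, and give each vertex of $\Gamma$ mass $\nu_i=\kappa_i+\gamma$.

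**Lemma 6.3.** *W.h.p. every $Y\subseteq V(\Gamma)$ satisfies $\nu(\mathrm{Ball}(Y,R))\le h|Y|+s$.*

*Proof.* Call $i$ *heavy* if $\nu(\mathrm{Ball}(i,2R))>h$. A radius-$R$ ball of mass more than $h$ consists of heavy vertices. So it suffices to show that the heavy vertices have total mass at most $s$.

In the limiting tree, let $Z$ count the vertices at depth $2R+1$. The tree has no leaves. Hence the radius-$2R$ ball has $\sum\kappa_i=Z-2$ and at most $(2R+1)Z$ vertices, so its mass is $O(Z)$.

We have $\mathbb E\xi^r\le1+C_r\gamma$. Let $D$ be the root degree. Applying Minkowski's inequality in each generation gives
$$\mathbb E[Z^r\mid D]\le D^r(\mathbb E\xi^r)^{2R}\le C_rD^r.$$
Also $\mathbb E[(D-2+\gamma)D^r]\le C_r\gamma$. Since $|V(\Gamma)|\asymp\gamma^2n$, the heavy mass is w.h.p. at most $C_rh^{-r}\gamma^3n\le s$. ∎

Let $\Gamma_0$ be the 2-core of $G-U-S=G^0-U-S$, and let $\kappa^0=\kappa(\Gamma_0)$. It is a subgraph of both $\Gamma$ and $\Gamma'$.

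**Lemma 6.4.** *W.h.p., after step 1, $\|\kappa-\kappa^0\|_1+\|\kappa'-\kappa^0\|_1=O(hs)$.*

*Proof.* The vector $\kappa(\Lambda)$ is monotone in $\Lambda$. Its sum is twice the maximum of $|E|-|V|$ over subgraphs of $\Lambda$, including the empty one, because peeling a vertex of degree at most 1 never lowers $|E|-|V|$. So deleting an edge changes $\kappa(\Lambda)$ by at most 2 in $\ell_1$. At every stage of the pruning, therefore,
$$\|\kappa'-\kappa^0\|_1\le2\sum_{i\in S}(\kappa_i'+2),\qquad\|\kappa-\kappa^0\|_1\le2\sum_{i\in S\cup U}(\kappa_i+2).\tag{6.3}$$

Lemma 6.3 with $Y=\{i:\kappa_i>h\}$ gives $\sum_i(\kappa_i-h)_+\le s$. Let $\Psi_S$ be the part of $\Psi$ contributed by $S$. Since $\kappa^0\le\kappa$,
$$\Psi\le s+\|\kappa'-\kappa^0\|_1\le s+2\Psi_S+2(h+2)s\le2\Psi_S+3hs.$$
Thus, while $\Psi>6hs$, each round removes a vertex of $S$ with probability at least $1/4$. By a Chernoff bound, w.h.p. there are at most $5s$ rounds.

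At termination, the first sum in (6.3) is at most $\Psi+(h+2)s=O(hs)$. The second is $O(hs)$ by Lemma 6.3. ∎

**Lemma 6.5.** *W.h.p. there is $\chi\in[0,1]^n$ with $\omega\chi=\omega'\chi$ and the following property. Let $\Lambda\in\{\Gamma,\Gamma'\}$, with weights $\omega^\Lambda\in\{\omega,\omega'\}$. Let $f$ be a random vector on $\Lambda$ with all $\mathbb Ef_i^2\le K^2$. Then, for every $y\in\{\pm1\}^n$,*
$$\mathbb EQ_\Gamma(\chi f)=\mathbb EQ_{\Gamma'}(\chi f)\le\mathbb EQ_\Lambda(f)+O(h^{-2}\tau N),\tag{6.4}$$
$$\mathbb E\langle f-\chi f,\omega^\Lambda y\rangle^2=O(h^{-6}\tau N^2/\gamma).\tag{6.5}$$

*Proof.* Let $Y$ be the set of vertices of $\Gamma_0$ whose degree is larger in $\Gamma$ or in $\Gamma'$. Lemma 6.4 gives $|Y|=O(hs)$. On $\Gamma_0$, define
$$\chi_i=\sin\vartheta_i,\qquad\vartheta_i=\tfrac\pi2\min\big(1,\mathrm{dist}_{\Gamma_0}(i,Y)/R\big),$$
and put $\chi_i=0$ elsewhere. A vertex with $\chi_i\ne0$ has the same incident edges in all three graphs. Hence $\omega\chi=\omega'\chi$, and the three forms $Q_\Gamma$, $Q_{\Gamma'}$, $Q_{\Gamma_0}$ agree on $\chi f$.

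By Lemma 6.3, $\mathrm{Ball}(Y,R)$ has mass $O(h^2s)$. Together with Lemma 6.4, this gives
$$\sum_{i:\chi_i<1}\kappa(\Lambda)_i=O(h^2s).\tag{6.6}$$
So the left side of (6.5) is $O\big((Kh^2s/\gamma)^2\big)$, and (6.1) proves (6.5).

For any graph of minimum degree at least 2,
$$Q_\Lambda(f)=\frac t{1-t^2}\sum_{ij\in E(\Lambda)}(f_i-f_j)^2+\frac{1-t}{1+t}\sum_if_i^2-\frac t{1+t}\sum_i\kappa(\Lambda)_if_i^2.\tag{6.7}$$
Compare $Q_{\Gamma_0}(\chi f)$ with $Q_\Lambda(f)$ term by term. The second term does not increase. By (6.6), the third increases by $O(h^2K^2s)$ in expectation.

For the first term, adding $(f_i\cos\vartheta_i-f_j\cos\vartheta_j)^2$ shows that on each edge of $\Gamma_0$,
$$(\chi_if_i-\chi_jf_j)^2\le(f_i-f_j)^2+2\big(1-\cos(\vartheta_i-\vartheta_j)\big)f_if_j.$$
The extra term has expectation $O(\gamma^2K^2)$. It vanishes unless the edge meets $\mathrm{Ball}(Y,R)$. There are $O(h^2s/\gamma)$ such edges, since $\deg_\Gamma(i)\le2\nu_i/\gamma$. The coefficient of the first term is at most $1/\gamma$, so this term also increases by $O(h^2K^2s)$. Now (6.1) gives (6.4). ∎

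*Proof of Theorem 1.6 for $d<2$.* We first bound the value of the program. Let $\bar g$ be $g$ clipped to $[-K,K]$. Clipping does not increase the first two terms of (6.7), so Lemma 6.1(c) gives $Q_\Gamma(\bar g)\le Q_\Gamma(g)+O(K^2s)$. By oddness, $\langle\bar g,\omega\rangle=o(n)$.

Apply Lemma 6.5 with $\Lambda=\Gamma$, and recall that $\tau_1=O(\gamma)$. For large $C_0$, the feasible point $(\chi\bar g)(\chi\bar g)^\top$ has value at most $-0.8\tau N$.

Now take $f$ from step 3 and apply Lemma 6.5 with $\Lambda=\Gamma'$:
$$\mathbb EQ_\Gamma(\chi f)+\frac{\tau_1}N\mathbb E\langle\chi f,\omega\rangle^2\le\mathbb EQ_{\Gamma'}(f)+\frac{2\tau_1}N\mathbb E\langle f,\omega'\rangle^2+O(h^{-2}\tau N)\le-0.7\tau N.$$
Lemma 6.1(a) and (6.1) then give $\mathbb E\langle\chi f,\omega'x\rangle^2\ge0.6N^2$.

By (6.5), removing $\chi$ changes this inner product by $O(h^{-3}N)$ in $L^2$. The same bound holds for replacing $\kappa'$ by $\min(\kappa',h)$, because $\Psi\le6hs$. So the vector rounded in step 3 has expected squared inner product $\Omega(n^2)$ with $x$. Lemma B.1 completes the proof. ∎

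## A Appendix organization

Appendix B gives the rounding step. Appendix C proves Theorem 1.6 for $d\ge2$. Appendix D proves Lemma 6.1.

## B Rounding

**Lemma B.1 (Nesterov's rounding).** *Let $v$ be a centred Gaussian vector with all $\mathbb Ev_i^2\le1$. Add independent Gaussians to make every variance 1, and let $\hat x$ be the vector of signs. Then $\mathbb E\langle\hat x,x\rangle^2\ge\frac2\pi\mathbb E\langle v,x\rangle^2$ for every fixed $x$.*

*Proof.* The new covariance satisfies $\Sigma\succeq\mathbb Evv^\top$. We have $\mathbb E\hat x\hat x^\top=\frac2\pi\arcsin\Sigma$ entrywise, and $\arcsin\Sigma\succeq\Sigma$ by the Schur product theorem. ∎

## C Recovery for degree at least two

Here $\gamma\ge1/2$ and $N=n$. Let $J$ be the all-ones matrix. Let $\bar A^0$ and $\bar A$ be the adjacency matrices of $G^0$ and $G$, each minus $\frac dnJ$. Put
$$M=Q_{G^0}+\frac{td}{(1-t^2)n}J=I+\frac{t^2D^0-t\bar A^0}{1-t^2}.$$
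By Lemma 6.1 and $\langle g,\mathbf 1\rangle=o(n)$, w.h.p.
$$M+\tfrac\tau nxx^\top\succeq-\mu I,\qquad\|Mg+\tau x\|^2\le2s,\qquad M(g)\le-0.8\tau n.\tag{C.1}$$
Let $H$ be the set of vertices of degree more than $20hd$ in $G^0$. Theorem 4.3 and $t\epsilon d\le2$ give $\|t\bar A^0_{H^c}\|\le C_*\sqrt h$ for an absolute constant $C_*$. In particular, $\|M_{H^c}\|=O(h)$.

The first step below is a standard eigenvector filter (cf. [AJK+22, MRW24]).

> **Algorithm C.1 (Degree at least two).** *Input:* the corrupted graph $G$.
>
> 1. Start with $T=[n]$. While $\|t\bar A_T\|>2C_*\sqrt h$, take a unit eigenvector $v$ for an eigenvalue of largest modulus. Remove one vertex from $T$, choosing $i$ with probability $v_i^2$.
> 2. Let $D'$ be the degree matrix of $G[T]$, and let $M'=I+(t^2D'-t\bar A_T)/(1-t^2)$. Find $X\succeq0$ with
> $$X_{ii}\le K^2\ \ \forall i,\qquad\langle M',X\rangle\le-\tau n/2,\qquad\sum_i(M'X)_{ii}^2\le K^2\tau n.$$
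> 3. Draw $f\sim N(0,X)$ and extend it by zeros. Round $f/K$ using Lemma B.1.

### C.1 Proof of correctness

**High degrees.** We have $\mathbb P[\mathrm{Poi}(d)>20hd]\le e^{-20hd}$. Every vector $v$ satisfies $\|Q_{G^0}v\|^2=O\big(\sum_iv_i^2|\mathrm{Ball}(i,2)|^2\big)$. Hölder's inequality and Lemma 6.1(c) therefore give $\|Q_{G^0}g_H\|^2=O(B^2d^4e^{-5hd}n)$. Also $\langle g_H,\mathbf 1\rangle=o(n)$ by oddness. By (6.2), w.h.p.
$$|H|\le s,\qquad t^2\sum_{i\in H}D^0_{ii}\le s,\qquad\|Mg_H\|^2\le K^2s.\tag{C.2}$$

**The filter.** Let $W=T\setminus(S\cup H)$ and $Z=T\setminus W$. Restrict the eigenvalue equation to the rows in $W$. Since $\|\bar A_W\|\le\frac12\|\bar A_T\|$, we get
$$\|v_W\|\le\tfrac12\|v_W\|+\|v_Z\|.$$
Hence each round removes a vertex of $S\cup H$ with probability at least $1/5$. W.h.p. there are at most $11s$ rounds, so at the end $|Z|\le2s$ and $|[n]\setminus W|\le13s$.

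At termination, the columns of $t\bar A_T$ have norm $O(\sqrt h)$. Thus $t^2D'_{ii}=O(h)$ and $\|M'\|=O(h)$. The matrix $E=M'_W-M_W$ is diagonal and accounts only for edges leaving $W$. Using (C.2),
$$\max_i|E_{ii}|=O(h),\qquad\sum_i|E_{ii}|=O(hs).\tag{C.3}$$

**Lemma C.2.** *W.h.p. the program in step 2 is feasible.*

*Proof.* Let $\bar g_i=g_i$ if $i\in W$ and $|g_i|\le K$, and let $\bar g_i=0$ otherwise. Write $g=\bar g+g_H+z$, so that $z$ vanishes on $H$. Lemma 6.1(c) gives $\|g_H\|^2+\|z\|^2=O(K^2s)$.

Expand $M(g-g_H-z)$ and use (C.1)–(C.3) and (6.1):
$$M'(\bar g)\le M(g)+O(K\sqrt s)\,\|Mg\|+O(hK^2s)\le-0.7\tau n.$$
Similarly,
$$(M'\bar g)_W=(Mg-Mg_H-Mz)_W+E\bar g$$
lies within distance $O(hK\sqrt s)$ of $-\tau x_W$. Since $\tau<1/5$, its squared norm is at most $2\tau^2n+O(h^{-2}\tau n)\le\tau n/2$.

For $X=\bar g\bar g^\top$ we have $(M'X)_{ii}=\bar g_i(M'\bar g)_i$, which vanishes off $W$. So this $X$ satisfies all three constraints. ∎

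*Proof of Theorem 1.6 for $d\ge2$.* For $f$ from step 3,
$$\mathbb EM'(f_W)=\langle M',X\rangle-2\sum_{i\in Z}(M'X)_{ii}+\mathbb EM'(f_Z)\le-\frac{\tau n}2+2\sqrt{2sK^2\tau n}+O(hK^2s).$$
By (6.1) and (C.3), it follows that $\mathbb EM(f_W)\le-0.4\tau n$. The first inequality in (C.1) gives $\mathbb E\langle f_W,x\rangle^2\ge0.3n^2$.

Finally, $\langle f_Z,x\rangle$ has $L^2$ norm at most $2Ks=O(h^{-4}n)$. Hence $\mathbb E\langle f,x\rangle^2\ge0.2n^2$, and Lemma B.1 applies. ∎

In both algorithms, the inequalities leave enough slack to solve the programs approximately.

## D Deferred proofs

### D.1 Proof of Lemma 6.1

**Negative eigenvalues.** The Ihara–Bass formula identifies the zeros $z\in(0,t]$ of $\det(I-zA+z^2(D-I))$ with the real non-backtracking eigenvalues $1/z\ge1/t>\sqrt d$, with multiplicity. A graph and its 2-core have the same nonzero non-backtracking eigenvalues. By Theorem 4.2, for $\Gamma$ there are w.h.p. at most two such zeros.

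The matrix is the identity at $z=0$, and each analytic eigenvalue branch that is negative at $t$ contributes a zero. So $Q=Q_\Gamma$ has at most two negative eigenvalues.

**Test vectors.** Let $(y,\theta,\tau_y)$ be either $(x,\epsilon,\tau)$ or $(\mathbf 1,1,\tau_1)$. In both cases $t\theta d=1+\tau_y$. Starting from $m^0_{i\to j}=y_i$, define
$$m^{k+1}_{i\to j}=-\tau_y\omega_iy_i+t\sum_{l\sim i,\ l\ne j}m^k_{l\to i},\qquad g^y_i=-\tau_y\omega_iy_i+t\sum_{l\sim i}m^k_{l\to i}.$$
We take $g=g^x$ for a large constant $k$.

In the limiting tree, a non-root vertex has $\mathbb E\omega_i=1$ and $d$ children on average. By induction, messages directed towards the root satisfy $\mathbb E[m^k_{i\to j}\mid x_i]=y_i$.

The differences $\Delta^k=m^{k+1}-m^k$ of these messages are therefore conditionally centred, and $\Delta^k_{i\to j}=t\sum_{l\sim i,\,l\ne j}\Delta^{k-1}_{l\to i}$. Their second moments contract by the factor $dt^2<1$ at each step. In particular, $g^y$ is bounded in $L^2$ uniformly in $k$.

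Since $g^y_i=m^{k+1}_{i\to j}+tm^k_{j\to i}$ for every neighbour $j$, substitution gives
$$(Qg^y)_i+\tau_y\omega_iy_i=-\frac t{1-t^2}\sum_{j\sim i}\big(\Delta^k_{j\to i}-t\Delta^k_{i\to j}\big).\tag{D.1}$$
At the root, the right side tends to 0 in $L^2$ as $k\to\infty$.

If the root $o$ has degree $D$, then $\mathbb E[y_og^y_o\mid D]=t\theta D-\tau_y\omega_o$. For $d\ge2$, this has mean 1. For $d<2$, it equals
$$\frac{(1+\tau_y)D}d-\frac{\tau_y(D-2)}{d-1}\ge\frac{2(1+\tau_y)}d\ge1,$$
because $\tau_y\le d-1$. Thus $\langle g^y,\omega y\rangle=a_yN+o(n)$, where $a_y\ge1$ does not depend on $k$. Together with (D.1), this proves (b).

**Proof of (a).** Let $P$ have columns $g^{\mathbf 1}$ and $g^x$. By (D.1) and oddness, $P^\top QP/N$ tends to $-\mathrm{diag}(\tau_1a_{\mathbf 1},\tau a_x)$ as $n\to\infty$ and then $k\to\infty$. So $Q$ is negative definite on the range of $P$.

As $Q$ has at most two negative eigenvalues, it is positive semidefinite on the $Q$-orthogonal complement of that range. Equivalently,
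$$Q\succeq QP(P^\top QP)^{-1}P^\top Q.$$
By (D.1), for large $k$ the right side is within $\mu$ in operator norm of
$$-\frac{\tau_1}{a_{\mathbf 1}N}\omega\omega^\top-\frac\tau{a_xN}(\omega x)(\omega x)^\top.$$
This proves (a).

**Proof of (c).** Take $y=x$ and condition on the sender's label being $+1$. Then
$$m^{k+1}=-\tau\omega+t\sum_{l\le\xi}m_l,$$
where $\xi$ is the number of children. The $m_l$ are independent copies of $m^k$, multiplied by independent signs of mean $\epsilon$.

Expand the $r$-th power. The pure terms $t^rm_l^r$ contribute at most $dt^r|\mathbb E(m^k)^r|$ in absolute value. Every other term is a product of moments, each of order less than $r$ and of total order at most $r$. The absolute values of their coefficients sum to at most $C_r\gamma$, for the following reasons.

- For $d<2$, these terms vanish unless $\xi\ge2$. Moreover $\tau\omega\le\xi-1$ and $\mathbb E[\xi^r;\xi\ge2]\le C_r\gamma$.
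- For $d\ge2$, we have $\gamma\ge1/2$. A child with exponent $j\ge2$ contributes a factor at most $dt^j\le1$, and a child with exponent 1 contributes $dt\epsilon\le2$.

We have $\mathbb Em^k=1$. For $r=2$, the recursion gives $\mathbb E(m^k)^2\le1+O(\gamma)/(1-dt^2)=O(B^2)$. For $r\ge3$, we have $1-dt^r\ge1-t\ge\gamma/2$. Induction on $r$ then gives $|\mathbb E(m^k)^r|\le C_rB^r$, uniformly in $k$. Absolute moments follow from the even ones.

For $d\ge2$, the value $g_o$ has the law of $m^{k+1}$. For $d<2$, Minkowski's inequality gives $\mathbb E[|g_o|^r\mid D]\le C_r(DB)^r$, and $\mathbb E[\omega_oD^r]\le C_r\mathbb E\omega_o$. In both cases the law of large numbers yields (c). ∎
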